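# The Price of Optimizing after Cross-Fitting: Worst-Case Critical Values for the Distribution of Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the fraction harmed by a treatment can be estimated by cross-fitting a covariate adjustment, maximizing over a threshold, and reporting the standard error at the maximizer. Normal critical values rest on uniqueness of the population maximizer, which always fails when the sharp lower bound is zero. I study the cost of dropping uniqueness in randomized experiments, with the standard error floored at $n^{-\gamma}$, $1/2<\gamma<1$. For a fixed number $K\ge3$ of folds, the smallest critical value valid for all distributions and learners is $\sqrt{2K\log\log n}+O(1)$. The lower bound holds at one smooth distribution, for a consistent learner that uses the fold labels of its training data. A permutation-invariant learner already forces $\sqrt{2(K-1)\log\log n}-O(1)$, for every $K\ge2$. With a single sample split, the smallest valid critical value instead converges, to 2.80 at the one-sided 5% level.

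## 1 Introduction

Does a program harm anyone? An experiment cannot reveal who is harmed, but it can bound their share from below. How large must the $t$-ratio of that bound be before it counts as evidence?

Fava (2026a) proposes a method, CAIDE, for inference on $\theta=P(Y(1)-Y(0)\le0)$. It subtracts a learned function $\hat s(X)$ from the outcomes, pools the adjusted outcomes across $K$ cross-fitting folds, and maximizes the difference between the treated and control distribution functions. Normal critical values are valid under conditions that include convergence of the learner and uniqueness of the population maximizer. Uniqueness is presented there as an expositional convenience. However, it excludes the null hypothesis of a zero lower bound, which is the hypothesis tested in that paper's application.

My main contribution is to determine how far the interval "estimate minus $c$ standard errors" extends beyond these conditions. I impose a floor of smaller order than $n^{-1/2}$ on the standard error. For fixed $K\ge3$, the smallest $c$ that is valid for all distributions and learners is
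$$\sqrt{2K\log\log n}+O(1).$$
The factor $\sqrt K$ cancels the reduction in the standard error obtained by pooling folds. Consistency of the learner does not help: the lower bound uses a fixed distribution in which nobody is harmed, and a learner that equals the optimal adjustment outside a vanishing set. That learner knows how its training data are divided into folds. A permutation-invariant rule that screens subgroups for significance attains the same expression with $K-1$ in place of $K$.

My second contribution shows that the divergence is caused by cross-fitting. With one sample split, the worst-case asymptotic noncoverage of the same interval, over all distributions and learners, is exactly $P(\chi_3>c)$. This is 44% at $c=1.645$ and 5% at $c\approx2.80$. Four of the ten significant covariate-adjusted bounds in Fava's microcredit application fall below even this benchmark at the 10% level.

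Inference at a unique maximizer goes back to Fan and Park (2010). Ji, Lei and Spector (2026) avoid the final maximization. Without uniqueness, one can replace the reported $t$-ratio by a resampling procedure for the whole process (Chernozhukov, Lee and Rosen, 2013; Fang and Santos, 2019; Firpo, Galvao and Parker, 2023), as Fava's online appendix discusses. The order $\sqrt{2\log\log n}$ for a maximized standardized statistic is classical (Darling and Erdős, 1956). So is the $\chi_3$ limit for two identical distributions (Vincze, 1957; Ferger, 2018). The sample-splitting result requires a matching upper bound at every value of the parameter, where the limiting process is generally not Markov.

Recent work studies cross-fitting when the fitted score has no stable limit. Fava (2026b) proves a central limit theorem under a locality condition, and He and Yan (2026) exhibit size distortions. The preprint arXiv:2612.42377 shows that choosing among many options can inflate the squared error of cross-validation by a factor of order $K$. For fixed $K$, these are bounded distortions. Here the learners also influence which threshold is selected, and the distortion is unbounded. The sharp example adapts the sphere construction of Behrend (1946) and its use in multiparty communication by Chandra, Furst and Lipton (1983).

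Section 2 gives the setup. Sections 3 and 4 treat cross-fitting and sample-splitting, Section 5 revisits the application, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Setup and the Role of Uniqueness

I condition on the treatment assignments and consider the lower bound. Exchanging the arms gives the corresponding results for the upper bound.

**Assumption 1.** For $j=0,1$, arm $j$ contains $n_j$ i.i.d. copies of $(Y(j),X)$, and the arms are independent. With $n=n_0+n_1$, the ratio $n_1/n$ converges to a limit in $(0,1)$.

The sharp lower bound on $\theta$ is $\theta_L^*=E\sup_t\{F_1(t|X)-F_0(t|X)\}$, where $F_j(\cdot|x)$ is the conditional CDF of $Y(j)$. For every adjustment $s$ and threshold $t$, iterated expectations give
$$\Delta(t,s):=P(Y(1)-s(X)\le t)-P(Y(0)-s(X)\le t)\le\theta_L^*. \tag{1}$$
A *learner* is any measurable rule that maps training data to an adjustment. Fix $\gamma\in(1/2,1)$ throughout.

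**Definition 1 (Cross-fitted $t$-ratio).** Fix $K\ge2$ and split each arm into $K$ equal folds. Train $\hat s_k$ on the data outside fold $k$. Let $\hat F_j$ be the empirical CDF in arm $j$ of $Y_i-\hat s_{k(i)}(X_i)$, where $k(i)$ is the fold of unit $i$. Let $\hat t$ be any maximizer of $\hat\Delta=\hat F_1-\hat F_0$, and set
$$\hat\theta_L=\hat\Delta(\hat t),\qquad \hat v(t)=\sum_{j=0}^1\frac{\hat F_j(t)(1-\hat F_j(t))}{n_j},$$
$$\widehat{se}=\max\{\hat v(\hat t)^{1/2},n^{-\gamma}\},\qquad T=\frac{\hat\theta_L-\theta_L^*}{\widehat{se}}.$$

Apart from the floor, these are Fava's estimator and standard error. Under his Assumption 2 the floor is inactive with probability tending to one. The interval $[\hat\theta_L-c\,\widehat{se},1]$ misses part of the identified set exactly when $T>c$. Its *worst-case critical value* is
$$c_{n,K}(\alpha)=\inf\Big\{c\ge0:\ \sup_{P,\ \text{learners}}P(T>c)\le\alpha\Big\}.$$

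Fava's uniqueness condition, Assumption 2(iii), concerns the limit $s$ of the learner. It requires a $t_0$ such that
$$\sup\{\Delta(t,s):d(t,t_0)\ge\epsilon\}<\Delta(t_0,s)\quad\text{for all }\epsilon>0, \tag{2}$$
where $d(t,u)=\sum_j|P(Y(j)-s(X)\le t)-P(Y(j)-s(X)\le u)|$.

**Proposition 1 (Uniqueness excludes the null).** *If $\theta_L^*=0$, then (2) fails for every $s$ and $t_0$.*

*Proof.* By (1), $\Delta(t_0,s)\le0$. As $t\to\pm\infty$, $\Delta(t,s)\to0$, and the two limits of $d(t,t_0)$ sum to 2. Hence (2) fails with $\epsilon=1/2$. ∎

## 3 Critical Values with Cross-Fitting

I first give a critical value that needs no regularity conditions. I then show that for $K\ge3$ it cannot be lowered by more than a constant.

**Theorem 1 (Validity for every learner).** *Under Assumption 1, for every $K\ge2$ and $\eta>0$,*
$$\sup_{P,\ \text{learners}}P\Big(T>\sqrt{2K\log\log n}+\eta\Big)\to0 .$$

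**Example 1 (Nobody is harmed).** Let $X=(V,H)$, with $V$ uniform on $[0,1]$ and $H$ Bernoulli$(1/2)$. Let $\varepsilon\in[0,1]$ have a CDF $\Psi\in C^2(\mathbb R)$ with $\Psi(y)=y^3$ on $[0,1/2]$. Take $V,H,\varepsilon$ independent, and set
$$Y(0)=\varepsilon,\qquad Y(1)=\varepsilon+2H.$$
Then $\theta_L^*=0$. Since $t=0$ maximizes $F_1(t|x)-F_0(t|x)$ for every $x$, the adjustment $s_L^*\equiv0$ is optimal.

**Theorem 2 (Lower bounds with consistent learners).** *Let Assumption 1 hold, let the data follow Example 1, and fix $0<\kappa<2\gamma-1$. In each case below there are a constant $C$ and a $[0,1]$-valued learner, equal to $s_L^*$ outside a nonrandom set of probability at most $n^{-\kappa}$, with the stated property.*

*(i) For $K\ge2$, the learner is invariant to permutations of its training sample, and*
$$P\Big(T\ge\sqrt{2(K-1)\log\log n}-C\Big)\to1.$$

*(ii) For $K\ge3$, the learner uses the partition of its training sample into folds, and*
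$$P\Big(T\ge\sqrt{2K\log\log n}-C\Big)\to1.$$

**Corollary 1 (Worst-case critical value).** *Under Assumption 1, for fixed $K\ge3$ and $\alpha\in(0,1)$,*
$$c_{n,K}(\alpha)=\sqrt{2K\log\log n}+O(1).$$

The construction places small subgroups of unaffected units in the lower tail of the adjusted outcomes, at $(\log n)^{1-o(1)}$ levels of rapidly increasing size. Any fold's learner can veto a level by placing units who benefit from treatment just before it, which pushes $\hat\Delta$ below zero there. The pooled maximization then selects the highest level that nobody vetoes.

The learners must therefore pick subgroups with unusually large held-out noise, and veto every level at which they fail to do so. No learner can observe its own success. In part (ii), their separate checks nevertheless imply that all $K$ have succeeded.

**Remark 1 (Fast rates do not help).** Removing the floor can only increase a positive $T$. Theorem 2 thus applies to Fava's original statistic for every $\kappa<1$. The learner then has mean squared error at most $n^{-\kappa}$, nearly the parametric rate. For $\kappa>1/2$, the example meets the lower-bound parts of his Assumptions 2(i)–(ii), and the smoothness and rate conditions of his Theorem 5. Yet every fixed critical value rejects the true null with probability tending to one.

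**Remark 2 (More than a multiplicity correction).** For a fixed adjustment, $\sqrt{2\log\log n}+\eta$ covers all thresholds simultaneously, by the proof of Theorem 1. For $K\ge3$, both learners defeat this critical value too.

**Remark 3 (Scope).** The examples are adversarial and asymptotic. Their estimates and standard errors are both $o_P(n^{-1/2})$. They do not contradict Fava's theorems, or the procedures in his online appendix that truncate the standard error at order $n^{-1/2}$.

## 4 Critical Values with Sample-Splitting

Now train a single $\hat s$ on an independent auxiliary sample. Compute the $t$-ratio of Definition 1 on the main sample, and call it $\widetilde T$. In this section $n_j$ and $n$ refer to the main sample. The case without covariates is $\hat s\equiv0$. Write
$$\bar\chi(c)=P(\chi_3>c)=2\{1-\Phi(c)\}+2c\phi(c),$$
where $\Phi$ and $\phi$ are the standard normal CDF and density.

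**Theorem 3 (Exact worst-case noncoverage).** *Under Assumption 1, for every $c>0$,*
$$\sup_{P,\ \text{learners}}P(\widetilde T>c)\to\bar\chi(c).$$

The theorem allows atoms, multiple maximizers and any value of $\theta_L^*$. The resulting critical values are 2.50 at 10% and 2.80 at 5%.

To compare the two designs, write a full-sample standard error as $\sigma/\sqrt n$. Evaluating on just one of $K$ folds requires a 5% margin of $2.80\,\sigma\sqrt{K/n}$. Pooling all $K\ge3$ folds requires about $\sqrt{2\log\log n}\,\sigma\sqrt{K/n}$. At a common $\sigma$, the pooled margin is larger by a diverging factor.

The reason for the contrast is that, after a single split, the population criterion is independent of the evaluation noise. This permits the following inequality.

**Proposition 2 (A Gaussian inequality).** *Let $B$ be a Brownian bridge and $N_0,N_1$ standard normal, all independent. For $a,b\ge0$ with $a+b<1$, let*
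$$G(x)=B(x)+\sqrt a\,(1-x)N_0+\sqrt b\,xN_1,\qquad \sigma^2(x)=\operatorname{Var}G(x).$$
*Let $M=\sup_i\{G(x_i)-g_i\}$ for any nonempty, nonrandom family of points $x_i\in[0,1]$ and penalties $g_i\in[0,\infty)$. Then, for $c>0$,*
$$P\big(G(x)\ge M>c\,\sigma(x)\text{ for some }x\in[0,1]\big)\le\bar\chi(c).$$

## 5 Application to Microcredit

The table gives $t$-ratios for the hypotheses that the lower bound is zero and that the upper bound is one. They are computed from the rounded entries of Fava (2026a, Table 3). With $\gamma=2/3$, the floor binds nowhere.

| | Lower, CAIDE | Lower, no covariates | Upper, CAIDE | Upper, no covariates |
|---|---|---|---|---|
| Bosnia | 3.6 | 1.5 | 1.9 | 0.9 |
| Egypt | 11.8 | 0.6 | 9.7 | 1.6 |
| Philippines (1) | 2.1 | 1.8 | 1.5 | 2.6 |
| Philippines (2) | 4.4 | 1.2 | 8.2 | 1.5 |
| South Africa | 1.6 | 1.8 | 2.9 | 2.0 |

Theorem 3 applies directly to the columns without covariates. Four of those entries are reported as significant at 5%, but none reaches 2.80.

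For the cross-fitted columns, the $\chi_3$ quantiles are necessary but not sufficient for worst-case validity. All ten entries are reported as significant at 10%, and four are below 2.50. Both entries for Egypt and the upper entry for Philippines (2) exceed even $\sqrt{2K\log\log n}$, which is about 6.3 for $K=10$. This last comparison is only indicative, since Theorem 1 is asymptotic.

## 6 Conclusion

Without a unique maximizer, the reported $t$-ratio has a bounded worst-case critical value under sample-splitting and a diverging one under cross-fitting. For $K\ge3$ and unrestricted learners, the latter is $\sqrt{2K\log\log n}+O(1)$. For $K=2$, and for permutation-invariant learners, the results place the coefficient of $2\log\log n$ in the squared critical value between $K-1$ and $K$. I have not closed that gap.

## Appendix: Proofs of the Main Results

Write $\ell=\log n$ and $\nu=1/n_0+1/n_1$, and take $n$ large. Constants $C$ may change between lines. They do not depend on $n$, $P$ or the learner.

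### A.1 Approximations Used in the Proofs

The empirical CDF of $N\asymp n$ draws from any CDF $F$ can be represented as $\hat F=\mathbb U\circ F$, where $\mathbb U$ is a uniform empirical CDF. There is a Brownian bridge $B$ such that, with probability at least $1-C/n$, for all $u,u'$,
$$|\mathbb U(u)-u-N^{-1/2}B(u)|\le C\ell/n,\qquad |B(u)-B(u')|\le C\sqrt{\ell(|u-u'|+1/n)}. \tag{A.1}$$
The first bound is the theorem of Komlós, Major and Tusnády (1975). The second follows from Gaussian tail bounds on a grid of mesh $1/n$ and the reflection principle between grid points. Taking $u'\in\{0,1\}$ gives, at all thresholds,
$$|\hat F-F|\le C\sqrt{\ell F(1-F)/n}+C\ell/n. \tag{A.2}$$
Since $|\sqrt x-\sqrt y|\le\min\{|x-y|/\sqrt x,\sqrt{|x-y|}\}$, (A.2) implies
$$\Big|\sqrt{\hat F(1-\hat F)}-\sqrt{F(1-F)}\Big|\le C\sqrt{\ell/n}. \tag{A.3}$$

### A.2 Proof of Theorem 1

**Step 1: One fold.** Condition on the data outside fold $k$. Let $F_{jk}$ and $\hat F_{jk}$ be the population and empirical CDFs of the adjusted outcomes in that fold, and let $v_k=K\sum_jF_{jk}(1-F_{jk})/n_j$. I claim that, for each $\eta'>0$, with probability tending to one uniformly,
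$$(\hat F_{1k}-\hat F_{0k})-(F_{1k}-F_{0k})\le(\sqrt{2\log\ell}+\eta')\sqrt{v_k}+C\ell/n\quad\text{at all }t. \tag{A.4}$$

By (A.1), the left side is within $C\ell/n$ of a centered Gaussian process $W$ with variance $v_k$. Put $u=F_{0k}+F_{1k}$ and $\zeta=\sum_j\min(F_{jk},1-F_{jk})$. Then $v_k\asymp\zeta/n$. Since both CDFs are monotone, $E(W(t)-W(t'))^2\le C|u(t)-u(t')|/n$.

Where $\zeta\le1/n$, (A.4) follows from (A.2). Classify the other thresholds by whether each $F_{jk}\le1/2$, and by the integer $i$ with $\zeta\in(2^{-i-1},2^{-i}]$. There are $O(\ell)$ classes. On each, $u$ lies in an interval of length $2^{1-i}$. For fixed $\delta\in(0,1)$, cut this interval into $\lceil\delta^{-2}\rceil$ equal pieces.

On a piece, $W/\sqrt{v_k}$ has unit variance and increment variances at most $C2^i|u(t)-u(t')|$. Sudakov–Fernique comparison with Brownian motion bounds its expected supremum by $C\delta$. Gaussian concentration and a union bound give
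$$P\Big(\sup_{\zeta>1/n}W/\sqrt{v_k}>\sqrt{2\log\ell}+(C+1)\delta\Big)\le C\delta^{-2}\ell\, e^{-(\sqrt{2\log\ell}+\delta)^2/2}\to0.$$
Choosing $\delta$ small proves (A.4).

**Step 2: Pooling.** With probability tending to one, (A.2) and (A.4) hold in all folds. Let $\bar F_j=K^{-1}\sum_kF_{jk}$. By concavity, (A.2), and hence (A.3), holds for the pair $(\hat F_j,\bar F_j)$. Concavity also gives
$$\frac1K\sum_k\sqrt{v_k}\le\Big(K\sum_j\frac{\bar F_j(1-\bar F_j)}{n_j}\Big)^{1/2}\le\sqrt{K\hat v}+C\sqrt\ell/n.$$
Averaging (A.4) at $\hat t$ and using (1),
$$\hat\theta_L-\theta_L^*\le\sqrt K(\sqrt{2\log\ell}+\eta')\,\widehat{se}+C\ell/n .$$
The result follows because $\widehat{se}\ge n^{-\gamma}$. ∎

### A.3 Proof of Theorem 2

**Step 1: A family of learners.** Fix $\kappa<\kappa_1<\kappa_2<2\gamma-1$, and put
$$p_r=n^{-\kappa_2}\ell^{32r},\qquad e_r=\sqrt{p_r/n}.$$
Let $R$ be the largest integer with $p_{R+1}\le n^{-\kappa_1}$. Then $R\asymp\ell/\log\ell$, so
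$$b:=\sqrt{\log R}=\sqrt{\log\log n}+o(1).$$
Set $h=1/(2R+2)\ge1/\ell$ and $\tau_r=-1+2rh$.

Let $\Lambda$ be an index set of size $m\le\ell^K$, specified below. Choose the following disjoint sets of covariate values:

- *cells* $C_{r,l}\subset\{H=0\}$ of probability $p_r$, for $1\le r\le R$ and $l\in\Lambda$;
- *walls* $W_r\subset\{H=1\}$ of probability $\ell^8e_r$, for $1\le r\le R+1$.

Their total probability is at most $n^{-\kappa}$.

At each level $r\le R$, learner $k$ uses its training data either to *pick* a cell $l_{k,r}$ or to *veto* the level. It always vetoes level $R+1$. Define
$$\hat s_k=\begin{cases}h-\tau_r&\text{on the cell picked at level }r,\\ -\tau_{r-1}&\text{on }W_r\text{ if learner }k\text{ vetoes level }r,\\ 0&\text{elsewhere.}\end{cases}$$
Adjusted outcomes in a picked cell thus start at $\tau_r-h$. Adjusted control outcomes in a wall used for a veto start at $\tau_{r-1}$.

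With $\hat P_{jk}$ the empirical measure of arm $j$ in fold $k$, define the scores
$$Z_{k,r,l}=\frac{(\hat P_{1k}-\hat P_{0k})(X\in C_{r,l},\,Y\le h)}{\sqrt{K\nu p_rh^3}}.$$
Call a level *open* if no learner vetoes it. For an open level, let $S_r=K^{-1/2}\sum_kZ_{k,r,l_{k,r}}$.

**Step 2: The highest open level determines $T$.** I show that the following implication holds with probability tending to one:
$$\text{if }r\text{ is the highest open level and }S_r\ge1,\text{ then }T\ge(1-C/\ell)S_r. \tag{A.5}$$

Apply (A.2) to the variable that equals $Y$ on a given covariate set and equals 4 off it. There are only polylogarithmically many cells and walls. Hence, with probability tending to one, the following hold in every fold.

(a) For every cell, $\sup_y|(\hat P_{1k}-\hat P_{0k})(X\in C_{r,l},Y\le y)|\le\ell e_r$.

(b) The frequencies of $\{X\in C_{r,l}\}$ and $\{X\in C_{r,l},Y\le h+h/\ell\}$ in both arms are within a factor $1\pm1/\ell$ of their probabilities. The same holds for $\{X\in W_r\}$ and $\{X\in W_r,Y\le h/\ell\}$ among controls. This uses that all these expected counts exceed a positive power of $n$.

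(c) Units with $\hat s_k(X)=0$ contribute at most $C\ell/n$ to $\hat\Delta(t)$ for $t<1$, and are not counted for $t\le0$.

To obtain (c), condition on the training data. The mass of these units below $t<1$ is at most $\Psi(t)/2$ under treatment and at least $3\Psi(t)/4$ under control. By (A.2), the empirical difference is at most $-\Psi(t)/4+C\sqrt{\ell\Psi(t)/n}+C\ell/n\le C\ell/n$.

For $t\ge1$, $\hat F_0(t)=1$ and so $\hat\Delta(t)\le0$. For $t<1$, no treated unit with $H=1$ is counted, so walls contribute nonpositive amounts.

Suppose some learner vetoes level $r$. For $\tau_{r-1}+h/\ell\le t<1$, its wall contributes at most
$$-\frac{\ell^8e_r(h/\ell)^3}{2K}\le-\frac{\ell^2e_r}{2K}.$$
For $t\le\tau_r+h$, cells of higher levels contribute nothing, and the other picked cells contribute at most $2\ell e_r$. Therefore $\hat\Delta<0$ on $[\tau_{r-1}+h/\ell,\tau_r+h]$. For $r=R+1$, the argument covers all of $[\tau_R+h/\ell,1)$.

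Now let $r$ be the highest open level. By the preceding paragraphs, $\hat\Delta\le0$ on $[\tau_r+h/\ell,\infty)$. Lower levels contribute at most $C\ell^8e_{r-1}=C\ell^{-8}e_r$ in absolute value, while $\sqrt{\nu p_rh^3}\ge\ell^{-3/2}e_r$. If $S_r\ge1$, it follows that
$$\hat\theta_L\ge\hat\Delta(\tau_r)\ge(1-C/\ell)\sqrt{\nu p_rh^3}\,S_r>0.$$
In particular, $\hat t<\tau_r+h/\ell$. By (b), for both arms,
$$\hat F_j(\hat t)\le(1+1/\ell)^4p_rh^3+Cp_{r-1}+C\ell^8e_{r+1}\le(1+C/\ell)p_rh^3.$$
Also $\nu p_rh^3\ge n^{-1-\kappa_2}>n^{-2\gamma}$. Hence $\widehat{se}\le(1+C/\ell)\sqrt{\nu p_rh^3}$, which proves (A.5).

**Step 3: Independent scores.** The scores depend on counts in disjoint sets of total probability at most $n^{-\kappa}$. Given their total, multinomial counts and the corresponding independent Poisson counts have the same law. The Binomial$(N,p)$ and Poisson$(Np)$ laws are within $p$ in total variation (Barbour and Hall, 1984). At a cost of $2Kn^{-\kappa}$ in probability, I may therefore treat all scores as independent, and as identically distributed within each level.

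The Poisson means exceed a positive power of $n$. By the Berry–Esseen theorem, each score's CDF is within $O(n^{-\delta})$ of $\Phi$, for some $\delta>0$. Replacing coordinates one at a time gives the same order of error for any increasing event in $K$ scores. These errors are negligible relative to every power of $1/\ell$.

**Step 4: Part (i).** Set
$$\lambda=\log R-\tfrac32b,\quad z=\sqrt{2(K-1)\lambda},\quad u=z\sqrt{\tfrac{K-1}K},\quad m=\lceil e^{(K-2)\lambda-b}\rceil.$$
The statistic $U_{k,r,l}=(K-1)^{-1/2}\sum_{k'\ne k}Z_{k',r,l}$ depends only on the pooled training sample. Learner $k$ picks the first cell with $U_{k,r,l}>u$, and vetoes the level if there is none. This rule is permutation invariant.

A level is open if one of its cells has all $K$ scores above $z/\sqrt K$. These events are independent across cells and levels. Their expected number is at least
$$Rm\,\frac{e^{-z^2/2}}{Cz^K}\ge\frac{e^{b/2}}{Cz^K}\to\infty.$$
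So an open level exists with probability tending to one.

Next, I show that the learners agree at every open level. For $K=2$ this is automatic, since $m=1$. Let $K\ge3$. For a fixed cell, the sum of $i$ of the $U_{k,r,l}$ has variance $i\{1+i(K-2)\}/(K-1)$. For normal scores, all $i$ therefore exceed $u$ with probability at most $e^{-\lambda f(i)}$, where
$$f(i)=\frac{i(K-1)^3}{K\{1+i(K-2)\}}\ge K-2+\frac iK,\qquad 1\le i\le K.$$
The inequality holds because $f$ is concave and equality holds at $i=1$ and $i=K$. Summed over the $m$ cells, these probabilities total at most $Ce^{-b-i\lambda/K}$.

Disagreement at an open level partitions the $K$ learners into at least two groups that pick distinct cells. By independence across cells, this has probability at most $Ce^{-2b-\lambda}$. The sum over levels is $Ce^{-b/2}\to0$.

When all learners pick the same cell $l$,
$$S_r=\frac{\sum_kU_{k,r,l}}{\sqrt{K(K-1)}}>z=\sqrt{2(K-1)\log\log n}-O(1).$$
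Together with (A.5), this proves (i).

**Step 5: Zero sums on a sphere.** For (ii), let $q=\lceil e^b\rceil$ and $\Lambda=\{-q,\dots,q\}^{Kd}$, with $d\le b$ chosen below. Thus $m=(2q+1)^{Kd}$.

At least $(q/K)^{(K-1)d}$ ordered $K$-tuples of vectors in $\{-q,\dots,q\}^d$ sum to zero: choose the first $K-1$ vectors with coordinates at most $q/K$ in absolute value. Each squared norm takes at most $dq^2+1$ values. Hence some family $\mathcal F$ of such tuples shares the same list of squared norms $(Q_1,\dots,Q_K)$ and has
$$|\mathcal F|\ge(q/K)^{(K-1)d}(dq^2+1)^{-K}.$$

Take any sequence of $K$ members of $\mathcal F$, shift the $i$th cyclically by $i$ places, and concatenate corresponding vectors. This produces $|\mathcal F|^K$ distinct tuples in $\Lambda^K$ that sum to zero and whose vectors all have squared norm $Q=\sum_kQ_k$. A uniform element of $\Lambda^K$ therefore has these two properties with probability at least
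$$\frac{|\mathcal F|^K}{m^K}\ge\frac{(3K)^{-K^2d}(dq^2+1)^{-K^2}}m\ge\frac{e^{-C_1b}}m, \tag{A.6}$$
where $C_1$ depends only on $K$.

Choose the largest $d$ for which $m\le Re^{-(C_1+1)b}$. Then $d\le b$ and $\log m=\log R-O(b)$.

**Step 6: Part (ii).** Fix a level, and let $L_k\in\Lambda$ index the largest score in fold $k$. Break ties lexicographically. By Step 3, the probability of any tie at any level tends to zero. The $L_k$ may thus be treated as independent and uniform across folds and levels.

Learner $k$ computes $L_{k'}$ for all $k'\ne k$ and forms the guess
$$\hat L_k=-\sum_{k'\ne k}L_{k'}.$$
It picks $\hat L_k$ if this vector lies in $\Lambda$ and if it and all the $L_{k'}$, $k'\ne k$, have squared norm $Q$. Otherwise it vetoes.

Every tuple counted in (A.6) makes the level open. So an open level exists with probability at least $1-\exp(-e^b)-o(1)$.

Conversely, suppose that the level is open, and put $\Sigma=\sum_kL_k$. Since $\hat L_k=L_k-\Sigma$, the checks give $|L_k|^2=Q=|L_k-\Sigma|^2$ for every $k$. Thus $2\langle L_k,\Sigma\rangle=|\Sigma|^2$. Summing over $k$ yields
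$$(K-2)|\Sigma|^2=0.$$
As $K\ge3$, we get $\Sigma=0$. Every learner has therefore picked the best cell of its own held-out fold.

Finally, let $x=\sqrt{2\log m}\asymp b$. The normal tail bound gives
$$P\Big(\max_lZ_{k,r,l}\le x-1\Big)\le\exp\{-e^x/(Cx)\}=o(1/R).$$
With probability tending to one, every open level consequently has
$$S_r\ge\sqrt K(x-1)=\sqrt{2K\log\log n}-O(1).$$
Now (A.5) proves (ii). ∎

### A.4 Proof of Proposition 2

**Lemma A.1.** *Let $(U,V)$ be centered normal with standard deviations $e_1,e_2$ and covariance $-\rho^2$. Suppose $0<\rho<1$ and $e_1e_2\ge\rho^2+2\rho$. Let $\psi(z)=E[(z+U)_+(z+V)_+]$. Then the law with density proportional to $\psi\phi$ is stochastically smaller than $\chi_3$.*

*Proof.* I first show that $\int\psi\phi\ge1/2$. Let $Z$ be an independent standard normal. The pair $(Z+U,Z+V)$ has covariance $k=1-\rho^2$, and the product of its standard deviations is at least $1+e_1e_2\ge(1+\rho)^2$. Its covariance matrix thus has determinant $D^2$ with $D\ge2\sqrt\rho(1+\rho)$. Integration in polar coordinates gives
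$$2\pi\int\psi\phi=D+k\{\pi-\arctan(D/k)\},$$
which increases in $D$. At the lower bound for $D$, the arctangent equals $2\arctan\sqrt\rho\le2\sqrt\rho$. The right side is therefore at least $\pi+2\rho^{3/2}(1+\rho)-\pi\rho^2\ge\pi$.

Next I show that, for $z>0$,
$$\psi(z)\ge z^2\quad\Longrightarrow\quad z\psi'(z)\le2\psi(z). \tag{A.7}$$
Let $\lambda=\phi/\Phi$, $t_i=z/e_i$, $\Phi_i=\Phi(t_i)$, $\lambda_i=\lambda(t_i)$ and $\mu_i=\lambda_i/t_i$. Note that $E(z+U)_+=z\Phi_1(1+\mu_1)$.

Increasing functions of negatively correlated normals have nonpositive covariance. Moreover, the derivative of $\psi(z)$ with respect to $\operatorname{Cov}(U,V)$ is $P(U>-z,V>-z)$, which is at most $\Phi_1\Phi_2$ at negative covariances. These facts give
$$\psi'\le z\Phi_1\Phi_2(2+\mu_1+\mu_2),\qquad \psi\ge\Phi_1\Phi_2\{z^2(1+\mu_1)(1+\mu_2)-\rho^2\}.$$

Suppose $t_1,t_2\ge2/3$. The function $t(1-\Phi(t))/\phi(t)$ is increasing and exceeds $0.52$ at $2/3$. Hence $\Phi_i(1+\mu_i/2)\le1$, so $\psi'\le2z$ and (A.7) holds.

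Otherwise, say $t_1<2/3$. Since $\rho^2\le e_1e_2/3$,
$$2\psi-z\psi'\ge e_1e_2\Phi_1\Phi_2\{\lambda_1t_2+\lambda_2(t_1+2\lambda_1)-2/3\}.$$
The function $\lambda$ is decreasing and convex (Sampford, 1953). Its tangent at 1 gives $\lambda(t)\ge0.65-0.38t$ for $t\ge0$. Thus $t_1+2\lambda_1\ge1.1$, and also $\lambda_1\ge\lambda(2/3)>0.42$. The expression in braces is at least $0.42t_2+1.1(0.65-0.38t_2)-2/3>0$. This proves (A.7).

By (A.7), $\max\{\psi(z)/z^2,1\}$ is nonincreasing on $(0,\infty)$. Because $2\int\psi\phi\ge1$, the normalized density $\psi\phi/\int\psi\phi$ lies above the $\chi_3$ density $2z_+^2\phi(z)$ up to some point, and weakly below it afterwards. This implies the stochastic ordering. ∎

*Proof of Proposition 2.* Assume first that $a,b>0$.

**Step 1: The path above a level.** Let $\mathbb W$ be the measure of Brownian paths $\omega$ on $[0,1]$ with Lebesgue-distributed starting point. It is invariant under vertical shifts and time reversal. Write $\xi=-\omega(0)$ and $\eta=-\omega(1)$. Comparing the laws of the endpoints shows that, for $m\in\mathbb R$, the path $G-m$ has $\mathbb W$-density
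$$C\exp\Big\{-\frac{(m-\xi)^2}{2a}-\frac{(m-\eta)^2}{2b}+\frac{(\xi-\eta)^2}2\Big\}, \tag{A.8}$$
where here $C$ depends only on $a,b$.

Restrict to $\max\omega>0$, and let $\mathbb W_+$ be the $\sigma$-finite law of the positive part $f=\omega_+$. Put $y_0=\inf\{x:f(x)>0\}$ and $y_1=1-\sup\{x:f(x)>0\}$.

If $f(0)>0$, then $\xi=-f(0)$. Otherwise, almost everywhere, $y_0>0$ is the first hitting time of zero, and $(\xi,y_0)$ has density $\xi(2\pi y_0^3)^{-1/2}e^{-\xi^2/(2y_0)}$. By the strong Markov property, the conditional density of $\xi$ given $(f,\eta)$ is then proportional to $\xi_+e^{-\xi^2/(2y_0)}$. Time reversal gives the analogous law for $\eta$. In particular, $\xi$ and $\eta$ are independent given $f$.

Let $w_f(m)$ be the conditional expectation of (A.8) given $f$. On nonzero paths, $(G-m)_+$ has law $w_f(m)\,\mathbb W_+(df)$.

**Step 2: A scale for $w_f$.** Define
$$\mathcal Q(m,\xi,\eta)=\frac{\xi^2}{y_0}+\frac{\eta^2}{y_1}-(\xi-\eta)^2+\frac{(m-\xi)^2}a+\frac{(m-\eta)^2}b,$$
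and define $\varsigma_f$ by $m^2/\varsigma_f^2=\min_{\xi,\eta}\mathcal Q$. If $y_0=0$, omit the first term and set $\xi=0$. Treat $y_1=0$ in the same way.

For $y_0<x<1-y_1$, the first three terms sum to at least $\{(1-x)\xi+x\eta\}^2/\{x(1-x)\}$. Since $\sigma^2(x)=x(1-x)+a(1-x)^2+bx^2$, Cauchy–Schwarz gives $m^2\le\sigma^2(x)\mathcal Q$. Hence
$$\varsigma_f\le\sigma(x)\quad\text{whenever }f(x)>0. \tag{A.9}$$

**Step 3: The tail of $w_f$.** Write $\varsigma=\varsigma_f$, $P_0=1/y_0+1/a-1$ and $P_1=1/y_1+1/b-1$. I claim that, for almost every $f$,
$$\int_{c\varsigma}^\infty w_f(m)\,dm\le\bar\chi(c)\int w_f(m)\,dm. \tag{A.10}$$

If $f(0),f(1)>0$, then $w_f$ is proportional to a normal density with negative mean and variance $\varsigma^2$. So (A.10) holds.

If $f(0)>0$ and $y_1>0$, put $\beta=1/(bP_1)\in(0,1]$. Completing the square gives
$$w_f(m)\propto e^{-m^2/(2\varsigma^2)}\,e^{-f(0)(1/a-\beta)m}\,E(\beta m+V)_+,$$
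where $V$ is normal with mean $f(0)/P_1>0$ and variance $1/P_1$. The map $\epsilon\mapsto E(\beta+\epsilon V)_+$ is convex with positive derivative at zero. Thus $w_f(m)/(m^2e^{-m^2/(2\varsigma^2)})$ decreases on $m>0$, which implies (A.10). The reflected case is identical.

If $y_0,y_1>0$, then $w_f(m)\propto\iint\xi_+\eta_+e^{-\mathcal Q/2}d\xi\,d\eta$. Put
$$p=b+(1-a-b)y_1,\qquad q=a+(1-a-b)y_0,\qquad \delta=P_0P_1-1.$$
Under the normal density proportional to $e^{-\mathcal Q/2}$, the variable $m$ has variance $\varsigma^2$. Given $m$, the pair $(\xi,\eta)$ has precision matrix $\left(\begin{smallmatrix}P_0&1\\1&P_1\end{smallmatrix}\right)$ and mean $(\beta_0m,\beta_1m)$. Direct calculation gives
$$\beta_0=\frac p{aby_1\delta},\qquad\beta_1=\frac q{aby_0\delta},\qquad\frac\delta{\varsigma^2}=\frac{p+q}{aby_0y_1},$$
the last expression being the determinant of $\mathcal Q$.

Hence $w_f(\varsigma z)\propto\psi(z)\phi(z)$, with $U=(\xi-\beta_0m)/(\beta_0\varsigma)$ and $V=(\eta-\beta_1m)/(\beta_1\varsigma)$. In the notation of Lemma A.1,
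$$\rho^2=ab(1/p+1/q),\qquad e_1e_2=\rho^2\sqrt{P_0P_1}.$$
Since $p\ge b$, $q\ge a$ and $p+q\le1$, we have $4ab\le\rho^2\le a+b<1$. Since $y_0+y_1\le1$, Cauchy–Schwarz gives $\sqrt{P_0P_1}\ge1+(ab)^{-1/2}\ge1+2/\rho$. Lemma A.1 now yields (A.10).

**Step 4: The random level $M$.** Let $\Gamma(\omega)=\sup_i\{\omega(x_i)-g_i\}$. Nonnegativity of the penalties gives $\Gamma(\omega)_+=\Gamma(\omega_+)_+$. For $\epsilon>0$, let $\mathcal A=\{f:0<\Gamma(f)<\epsilon\}$. Then $(G-m)_+\in\mathcal A$ exactly when $M-\epsilon<m<M$.

Let $E_\epsilon$ be the event that $G(x)\ge M\ge c\sigma(x)+\epsilon$ for some $x$. On $E_\epsilon$, (A.9) shows that every $m\in(M-\epsilon,M)$ exceeds $c\varsigma_f$, where $f=(G-m)_+$. By Fubini's theorem and (A.10),
$$\epsilon P(E_\epsilon)\le\int_{\mathcal A}\int_{c\varsigma_f}^\infty w_f\,dm\,d\mathbb W_+\le\bar\chi(c)\int_{\mathcal A}\int w_f\,dm\,d\mathbb W_+=\epsilon\bar\chi(c).$$
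Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ proves the result for $a,b>0$.

If $ab=0$, approximate $(a,b)$ by positive pairs. The paths and standard deviations converge uniformly. Applying the result with penalties $g_i+\epsilon$, and then Fatou's lemma, gives $P(E_{2\epsilon})\le\bar\chi(c)$. Let $\epsilon\downarrow0$. ∎

### A.5 Proof of Theorem 3

**Step 1: Gaussian approximation.** Condition on $\hat s$. Let $F_j$ be the CDFs of the adjusted outcomes, and let $\vartheta=\sup_t(F_1-F_0)\le\theta_L^*$. If $\vartheta=1$, then $\widetilde T\le0$, so assume $\vartheta<1$. Define
$$g(t)=\vartheta-F_1(t)+F_0(t)\ge0,\qquad u(t)=\min\{F_0(t),1-\vartheta\}.$$
Both $|F_0-u|$ and $|F_1-u-\vartheta|$ are at most $g$.

With independent bridges from (A.1), let
$$W(u)=n_1^{-1/2}B_1(u+\vartheta)-n_0^{-1/2}B_0(u),\qquad0\le u\le1-\vartheta,$$
and let $\sigma_W(u)$ be its standard deviation. For $x\le y$, the process $W((1-\vartheta)x)/\sqrt{\nu(1-\vartheta)}$ has covariance
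$$x(1-y)+a(1-x)(1-y)+bxy,\qquad a=\vartheta n_0/n,\quad b=\vartheta n_1/n.$$
It is therefore the process of Proposition 2.

Put $\epsilon_n=C\ell^2/n$. By (A.1), (A.3) and the arithmetic–geometric mean inequality, with probability at least $1-C/n$, for all $t$ and $u$,
$$|\hat\Delta(t)-\vartheta-W(u(t))+g(t)|\le g(t)/\ell+\epsilon_n, \tag{A.11}$$
$$|\hat v(t)^{1/2}-\sigma_W(u(t))|\le g(t)/\ell+\epsilon_n,\qquad |W(u)|\le C\sqrt\ell\,\sigma_W(u)+\epsilon_n. \tag{A.12}$$

**Step 2: Upper bound.** Let
$$M=\sup_t\{W(u(t))-(1+1/\ell)g(t)-2\epsilon_n\},$$
and write $\hat u=u(\hat t)$ and $\hat g=g(\hat t)$. By (A.11),
$$M+\epsilon_n\le\hat\theta_L-\vartheta\le W(\hat u)-(1-1/\ell)\hat g+\epsilon_n\le M+2\hat g/\ell+3\epsilon_n.$$
In particular, $W(\hat u)\ge M$.

Suppose $\widetilde T>c$. Then $\hat\theta_L-\vartheta>c\,\widehat{se}>0$, so the display and (A.12) give $\hat g\le C\sqrt\ell\,\sigma_W(\hat u)+C\epsilon_n$. Since $\epsilon_n=o(n^{-\gamma})$, it follows that
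$$\sigma_W(\hat u)\le(1+o(1))\widehat{se},\qquad M>(c-o(1))\widehat{se},$$
with nonrandom $o(1)$ terms that are uniform in $P$ and $\hat s$. For any $c'\in(0,c)$ and large $n$, we obtain $W(\hat u)\ge M>c'\sigma_W(\hat u)$. Proposition 2 gives $P(\widetilde T>c)\le\bar\chi(c')+C/n$. Let $n\to\infty$ and then $c'\uparrow c$.

**Step 3: Attainment.** Take $Y(1)=Y(0)$ uniform and $\hat s\equiv0$. Donsker's theorem and the argmax theorem give
$$\widetilde T\ \xrightarrow{d}\ \frac{B(\tau)}{\sqrt{\tau(1-\tau)}},$$
where $\tau\in(0,1)$ is the almost surely unique maximizer of a Brownian bridge $B$. This ratio has the $\chi_3$ law (Vincze, 1957; Ferger, 2018). ∎
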